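# Sharp Sample Complexity and Basin Radius of Riemannian Pseudo-Gradient Descent for Well-Conditioned Euclidean Distance Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Cai and Tasissa proposed a Riemannian pseudo-gradient method that recovers $n$ points in $\mathbb R^r$ from $m$ uniformly sampled distances. Their guarantee for its one-step hard thresholding initialization requires $m\gtrsim n^{7/4}r^2\log n$. We determine how far this can be improved for $\nu$-incoherent configurations with bounded condition number and $m\le\binom n2$.

Our main result is a lower bound. Whenever $Cn(r^2+\log^4n)\le m\le\nu^2r^2n/8$, there is a perfectly conditioned configuration on which, with high probability, the initialization is accurate and yet the method stops after four steps with constant relative error. Conversely, $Cn(\nu^2r^2+\log^4n)$ samples give linear convergence without resampling or trimming. The threshold for guaranteed recovery is therefore of order $\nu^2r^2n$, with no logarithm, when $\nu\ge C$ and $C\log^2n\le\nu r\le c\sqrt n$.

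For $m\gg n(\nu^2r^2+\log^4n)$, we also show that the largest Frobenius ball of convergence has relative radius of order $m^{1/4}n^{-3/4}$. If the smallest nonzero eigenvalue of the Gram matrix is separated from the others, the pseudo-gradient has at least $n$ spurious zeros at this scale, so no step size rule can improve its order.

## 1 Introduction

Locating sensors from range measurements and determining a molecule from interatomic distances are two instances of the Euclidean distance geometry (EDG) problem. The unknown is a configuration of $n$ centered points in $\mathbb R^r$, or equivalently its Gram matrix $X$, which is positive semidefinite of rank $r$. The data are $m$ of the $L=n(n-1)/2$ squared distances $X_{ii}+X_{jj}-2X_{ij}$.

These distances are coefficients of $X$ in a non-orthogonal basis, so EDG can be treated as a matrix completion problem [2]. Smith, Cai and Tasissa [1] used this viewpoint to adapt Riemannian gradient descent to EDG. Their Algorithm 2 is driven by a sampling operator that is unbiased but not self-adjoint. Their analysis gives three guarantees for it:

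- a restricted isometry property (RIP) for $m\gtrsim\nu^2r^2n\log n$, where $\nu$ is the incoherence;
- local convergence in a ball of relative radius about $\sqrt m/n^{5/4}$;
- recovery from one-step hard thresholding for $m\gtrsim n^{7/4}r^2\log n$, with other parameters held constant.

They reach a nearly linear dependence on $n$ by changing the initialization to one that resamples and trims.

These bounds are weaker than those for ordinary matrix completion, where Riemannian gradient descent with a suitable initialization needs only about $\nu rn$ entries [4]. In this paper we ask which losses belong to the analysis and which belong to the algorithm. The factor $n^{3/4}$ can be removed, but the factor $\nu^2r^2$ cannot. The answer is governed by one length,
$$\rho=(p/n)^{1/4},\qquad p=m/L.$$
When the nonzero eigenvalues of $X$ are of order one, a point at distance of order $\rho$ from the centroid sets up a feedback loop with its sampled neighbors.

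### 1.1 Contributions

Throughout, the condition number is bounded and $m\le L$.

1. **A lower bound for the full algorithm.** For $Cn(r^2+\log^4n)\le m\le\nu^2r^2n/8$, we construct a configuration on which the algorithm of [1], with its own one-step initialization and step sizes, stops at a wrong matrix with high probability (Theorem 5.4). The incoherence may be a large absolute constant, so the factor $r^2$ is necessary on its own.
2. **A matching recovery guarantee.** The same algorithm converges linearly from $Cn(\nu^2r^2+\log^4n)$ samples (Theorem 5.3).
3. **The size of the attractive basin.** Well above that sample size, the largest ball of convergence has relative radius of order $\rho$ for every incoherent configuration. Under an eigenvalue gap, there are spurious fixed points at relative distance $(2\sqrt2+o(1))\rho$ (Theorem 5.2).

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{2,\infty}$ the largest row norm. The Hadamard product is $\circ$. The diagonal matrix formed from a vector, or from the diagonal of a matrix, is $\operatorname{Diag}(\cdot)$. We set $J=I-\frac1n\mathbf 1\mathbf 1^\top$, and $\mathbb S$ is the space of symmetric matrices with zero row sums.

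The ground truth $X=U\Lambda U^\top\in\mathbb S$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. The rows of $U\in\mathbb R^{n\times r}$ are $u_i$. Constants $C,c>0$ may change from line to line.

### 1.3 Organization

Section 2 recalls the algorithm, and Section 3 discusses earlier work. Section 4 introduces the planar recursion behind the lower bound. Section 5 states the results, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 The Dual Basis Sampling Operator

As in [1], the multiset $\Omega$ consists of $m$ pairs drawn uniformly with replacement. Let $A_{ij}=A_{ji}$ be the multiplicity of $\{i,j\}$, and let $(\mathcal DY)_{ij}=Y_{ii}+Y_{jj}-2Y_{ij}$. The sampling operator of [1] is
$$\mathcal R_\Omega Y=-\tfrac12J(A\circ\mathcal DY)J.$$
Put $d=np$. Define $B_{ij}=(A_{ij}-p)/\sqrt d$ for $i\ne j$ and $B_{ii}=0$, and write $B_i$ for the $i$-th row of $B$. Since $-\frac12J(\mathcal DY)J=Y$ on $\mathbb S$, we have $p^{-1}\mathcal R_\Omega=\mathcal I+\mathcal N$ there, where
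$$\mathcal NY=-\frac1{2\rho^2}J(B\circ\mathcal DY)J=\frac1{\rho^2}J\Big[B\circ Y-\tfrac12\big(\operatorname{Diag}(Y)B+B\operatorname{Diag}(Y)\big)\Big]J.\tag{1}$$

### 2.2 Riemannian Pseudo-Gradient Descent

Let $Y\in\mathbb S$ have rank $r$. Let $P_Y$ project onto its range, and put $P_Y^\perp=I-P_Y$. The tangent space $\mathbb T_Y$ is the range of the map $\mathcal P_YM=M-P_Y^\perp MP_Y^\perp$ on symmetric matrices. The pseudo-gradient and its Rayleigh quotient are
$$\mathcal G(Y)=\mathcal P_Y(\mathcal I+\mathcal N)(X-Y),\qquad q(Y)=1+\frac{\langle\mathcal G(Y),\mathcal N\mathcal G(Y)\rangle}{\|\mathcal G(Y)\|_F^2}.$$
Let $\mathcal H_r$ keep the $r$ eigenvalues of largest magnitude. Algorithm 2 of [1] is
$$\beta_l=\max\{1/q(X_l),0\},\qquad W_l=X_l+\beta_l\mathcal G(X_l),\qquad X_{l+1}=\mathcal H_r(W_l).\tag{2}$$
The step size called $\alpha_l$ in [1] equals $\beta_l/p$. The algorithm stops if $\beta_l=0$ or $\mathcal G(X_l)=0$, and we then regard the sequence as constant. The one-step hard thresholding initialization is
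$$X_0=\mathcal H_r(p^{-1}\mathcal R_\Omega X)=\mathcal H_r(X+\mathcal NX).\tag{3}$$

## 3 Related Work

### 3.1 Riemannian Methods for Matrix Completion

The analysis in [1] is modeled on that of Wei, Cai, Chan and Leung [3]. Cai, Lu and You [4] recently showed that Riemannian gradient descent with a multiscale initialization completes a matrix from $O(\nu rn\log n\log(n\kappa))$ entries. They obtain local convergence in a ball of relative radius $c\sqrt p$. They also prove that ordinary spectral initialization can need order $\nu\kappa^2rn$ entries to be accurate. Our lower bound differs from theirs in that it follows the iteration to its end.

Our proofs use the leave-one-out method, as developed in [10, 11, 12]. Controlling sampling errors through the norm of the centered adjacency matrix is also an established idea [13], and Li and Sun [5] applied it to $\mathcal R_\Omega$.

### 3.2 Euclidean Distance Geometry Algorithms

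The closest work after [1] is that of Li and Sun [5]. They study a factorized pseudo-gradient method with trimming, and prove recovery from $O(\nu^2r^3\kappa^2n\log n)$ distances without sample splitting. They observe experimentally that this search direction needs many more samples than the information-theoretic limit suggests. Theorem 5.4 proves such a statement for the algorithm of [1]. For bounded $\kappa$ and $\nu r\ge\log^2n$, the sample size in Theorem 5.3 is smaller than theirs by a factor $r\log n$.

Under coherence conditions adapted to the distance basis, bounds linear in coherence and rank are known for trace minimization [2] and, locally, for reweighted least squares [6]. A later paper by the authors of [1] uses a symmetric operator instead of $\mathcal R_\Omega$. Its guarantee for one-step initialization again scales as $n^{7/4}$ [7].

Spurious local minima are known for the s-stress objective [8, 9], even with complete data. The zeros in Theorem 5.2 belong to a different vector field and are created by sampling.

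## 4 A Planar Model of the Iteration

In (1), the term $B\circ Y$ is the usual sampling error of matrix completion. The remaining term is particular to EDG. Since $\|B\|$ is of order one, this term is of order one as soon as a single diagonal entry of $Y$ is of order $\rho^2$.

The following informal picture motivates our definitions. Appendix D contains the rigorous version. Let $X=UU^\top$, where one point has $|u_i|^2=2s\rho^2$ and the others are much shorter. Consider the configurations
$$V=U+\big((\xi-1)e_i+yBe_i\big)u_i.$$
Here $\xi$ stretches point $i$, and $y$ shifts its sampled neighbors in the same direction. The matrix $\mathcal N(VV^\top)$ is close to $-s\xi^2$ times the matrix that swaps $e_i$ and $Be_i$. The iteration therefore stays near this two-parameter family. At $z=(\xi,y)$, the direction and the Rayleigh quotient become
$$g(z)=(a,b)=\big(1-\xi+s(\xi^2-1)y,\ -y+s(\xi^2-1)\xi\big),\qquad \bar q(z)=1-\frac{2s\xi a(ay+b\xi)}{a^2+b^2}.$$
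The truth is $z=(1,0)$. The eigenvector equation for (3) becomes $\xi-1=-sy$ and $y=-s\xi$. This leads to the recursion
$$z_0=\frac{(1,-s)}{1-s^2},\qquad z_{l+1}=z_l+\frac{g(z_l)}{\bar q(z_l)}.\tag{4}$$

**Lemma 4.1 (A terminating orbit).** *For $s=49/50$, we have $g(z_l)\ne0$ for $l\le4$ and $\bar q(z_l)>10$ for $l\le3$. Moreover, $\bar q(z_4)<-5$ and $|z_4-(1,0)|>1$.*

*Proof.* All quantities are rational, and the claim follows by evaluating (4). The rounded values are as follows.

| $l$ | $\xi$ | $y$ | $a$ | $b$ | $\bar q$ |
|---|---|---|---|---|---|
| 0 | 25.2525 | −24.7475 | −15466 | 15781 | 1225.9 |
| 1 | 12.6366 | −11.8740 | −1858.2 | 1977.0 | 295.13 |
| 2 | 6.3406 | −5.1754 | −204.17 | 248.77 | 65.53 |
| 3 | 3.2248 | −1.3791 | −14.928 | 31.083 | 10.588 |
| 4 | 1.8149 | 1.5566 | 2.684 | 2.523 | −5.16 |

∎

## 5 Theoretical Analysis

**Assumption 5.1 (Incoherence).** *The Gram matrix $X\in\mathbb S$ has rank $r$ and is $\nu$-incoherent, meaning that $|u_i|^2\le\nu r/n$ for all $i$.*

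**Remark 1.** This is Assumption 5.1 of [1], up to an absolute factor in $\nu$. We do not need the further assumption $\|X\|_\infty\le\mu_1\sqrt r\|X\|/n$ made there. For a Gram matrix it always holds with $\mu_1=\nu\sqrt r$, and taking the trace shows that it never holds with $\mu_1<\sqrt r/\kappa$.

In the next two theorems, the constants depend only on a fixed upper bound for $\kappa$, and we assume
$$Cn(\nu^2r^2+\log^4n)\le m\le L.\tag{5}$$

**Theorem 5.2 (Radius of the attractive basin).** *Under Assumption 5.1 and (5), the following holds with probability at least $1-n^{-5}$.*

*(a) From every rank-$r$ matrix $X_0\in\mathbb S$ with $\|X_0-X\|_F\le c\rho\sigma_r$, the iterates (2) satisfy $\|X_l-X\|_F\le2^{-l}\|X_0-X\|_F$.*

*Along any sequence of such instances with $m/(n(\nu^2r^2+\log^4n))\to\infty$, the following also hold eventually, with the same probability.*

*(b) There is a rank-$r$ Gram matrix $Y\in\mathbb S$ with $\|Y-X\|_F=(4+o(1))\rho\sigma_r$ such that the algorithm stops immediately from every rank-$r$ matrix of $\mathbb S$ in a neighborhood of $Y$.*

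*(c) Suppose $r=1$, or $\sigma_{r-1}\ge(1+\gamma)\sigma_r$ for a fixed $\gamma>0$. Then there are at least $n$ rank-$r$ Gram matrices $Y\in\mathbb S$ with $\mathcal G(Y)=0$ and $\|Y-X\|_F=(2\sqrt2+o(1))\rho\sigma_r$.*

*Proof sketch.* Part (a) follows from a RIP that is uniform over the ball (Appendix B). For (b) and (c), we displace one point together with its sampled neighbors. Brouwer's theorem then turns an approximate zero of $\mathcal G$ into an exact one (Appendix E). ∎

The radius $\rho\asymp m^{1/4}n^{-3/4}$ exceeds that of [1, Theorem 5.5] by a factor of at least order $p^{-1/4}$. It is smaller than the matrix completion radius $\sqrt p$ by a factor $d^{1/4}$, and it tends to zero even for constant $p$. The matrices in (c) are fixed points for every choice of step size.

### 5.1 Initialization

An initialization error of order $\sqrt{n/m}$ fits inside this ball exactly when $m\gtrsim n^{5/3}$. The argument of [1], which compares these two quantities, can thus be improved from the exponent $7/4$ to $5/3$ and no further. The actual trajectory does better, because its error remains spread over the points.

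**Theorem 5.3 (Recovery guarantee).** *Under Assumption 5.1 and (5), with probability at least $1-n^{-5}$, the iterates (2) started from (3) satisfy $\|X_l-X\|_F\le2^{-l}\|X_0-X\|_F$ for all $l$.*

*Proof sketch.* Leave-one-out sequences keep the iterates in a region where the RIP holds, until they enter the ball of Theorem 5.2(a). The adaptive step sizes are handled by a union bound over a grid. See Appendix C. ∎

Our main result shows that the factor $\nu^2r^2$ cannot be reduced.

**Theorem 5.4 (Lower bound).** *For every $\delta>0$ there are $C,c>0$ with the following property. Suppose that $m\le L$ and*
$$Cn(r^2+\log^4n)\le m\le\tfrac18\nu^2r^2n.$$
*Then there is a matrix $X$ satisfying Assumption 5.1, with $\kappa=1$, such that with probability at least $1-n^{-5}$ the iterates (2) started from (3) satisfy*
$$\|X_0-X\|\le\delta\|X\|,\qquad\beta_0,\dots,\beta_3>0,\qquad\beta_4=0,\qquad\|X_4-X\|_F\ge c\|X\|_F.$$

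*Proof sketch.* We give a small fraction of the points squared norm $2s\rho^2$, with $s=49/50$. There are enough of them to determine the step sizes, and few enough that they barely interact. The first five iterates then follow the orbit of Lemma 4.1. See Appendix D. ∎

Fix a bound on $\kappa$. Let $m_*$ be the least integer such that, for every $m\in[m_*,L]$ and every $X$ satisfying Assumption 5.1 and that bound, (2)–(3) converges to $X$ with probability at least $1/2$. The last two theorems give the following.

**Corollary 5.5.** *If $\nu\ge C$ and $C\log^2n\le\nu r\le c\sqrt n$, then $\frac18\nu^2r^2n\le m_*\le C\nu^2r^2n$.*

**Remark 2.** Many points coincide in our example, but this is inessential. For fixed $n$ and $m$ there are finitely many samples, and each thresholding in the proof has a spectral gap. The failure therefore persists under all sufficiently small perturbations of the centered configuration.

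## 6 Conclusion and Future Work

For bounded condition number, the recovery guarantee of [1] improves to $O(n(\nu^2r^2+\log^4n))$ samples, and this order is optimal in the range of Corollary 5.5. Well above this sample size, the radius of local convergence improves to order $(p/n)^{1/4}$ and no further. Both limits come from the diagonal term in (1).

Theorem 5.4 concerns the algorithm (2)–(3). It is not an information-theoretic bound, and it does not cover the resampled initialization or the restricted frame algorithm of [1]. It makes no claim for $m$ below $Cn(r^2+\log^4n)$, and its constants are large. We also leave open the sharp dependence on $\kappa$, and the correct power of the logarithm when $\nu r\le\log^2n$.

## Appendix A. Concentration and Perturbation Results

We scale $X$ so that $\sigma_r=1$. Constants may depend on the bound for $\kappa$. The hypotheses of each theorem force $n$ to be large. Put
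$$\omega=\sqrt{(r+\log^2n)/n},\qquad\varepsilon=\omega/\rho,\qquad w_i=|u_i|+\omega,\qquad\theta=\max_iw_i/\rho.$$
Since $\rho^2=\sqrt d/n$,
$$\varepsilon^2=\frac{r+\log^2n}{\sqrt d}\le\theta^2\le\frac{4(\nu r+\log^2n)}{\sqrt d}.$$
Thus (5) makes $\theta$ as small as we wish, and the hypothesis of Theorem 5.4 does the same for $\varepsilon$. In particular, $n^{-1/2}\le\omega\le\rho\le n^{-1/4}$ and $\varepsilon^2\rho\le\omega$.

We may take the $A_{ij}$, $i<j$, to be independent Poisson variables of mean $p$. Their sum equals $m$ with probability at least $1/(e\sqrt m)\ge1/(2n)$, and conditioning on this event gives the original model. It therefore suffices to bound failure probabilities by $n^{-7}$.

Let $B^{(i)}$ be $B$ with row and column $i$ set to zero. It is independent of $B_i$. Define $\mathcal N^{(i)}$ and $\mathcal G^{(i)}$ by using $B^{(i)}$ in (1).

**Lemma A.1 (Concentration).** *Fix a set $S$ of $k$ indices. For each $i$, let $\mathcal E_i$ be a list of at most $e^{5\log^2n}$ matrices determined by $B^{(i)}$, each with $n$ rows and rank at most $r+1$. With probability at least $1-n^{-8}$, for all $i$ and all $M,M'\in\mathcal E_i$,*
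$$\|B\|\le C,\qquad\|B\|_\infty\le C\varepsilon^2,\qquad\big||B_i|^2-1\big|\le C\varepsilon^2,\tag{6}$$
$$\|B_{SS}\|\le C\big(\sqrt{k/n}+\varepsilon^2\big),\qquad\|B_{SS^c}\|\le1+C\big(\sqrt{k/n}+\varepsilon^2+1/\log n\big),\tag{7}$$
$$|B_iM|\le C\big(\omega\|M\|+\varepsilon^2\|M\|_{2,\infty}\big),\tag{8}$$
$$\|M^\top\operatorname{Diag}(B_i)M'\|\le C\|M\|_{2,\infty}\big(\omega\|M'\|+\varepsilon^2\|M'\|_{2,\infty}\big).\tag{9}$$

*Proof.* We use the bounds of [14, Theorem 1.5 and Section 4.3] in the following form. Let $Z$ have at most $n$ rows and columns. Suppose its entries are centered, bounded by $v_*$, and independent (up to symmetry if $Z$ is symmetric). Let $v_1^2$ and $v_2^2$ be the largest row and column sums of the variances. Then, for every integer $t\ge1$,
$$(\mathbb E\|Z\|^{2t})^{1/2t}\le n^{1/t}\big(v_1+v_2+C\sqrt t\,v_*\big).$$

Truncate each $A_{ij}$ at $20\log n$. With probability at least $1-n^{-10}$, nothing changes. Truncation does not increase variances and moves means by at most $n^{-10}$. The truncated entries of $B$ thus have variance at most $1/n$ and size at most $C\log n/\sqrt d$. Taking $t=\lceil\log^2n\rceil$ and applying Markov's inequality with the factor $n^{5/t}$ gives (7) and the first two bounds in (6).

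The truncated sum $|B_i|^2$ has mean $1+O(1/n)$, variance at most $C/d$, and terms at most $C\log^2n/d$. Bernstein's inequality gives the third bound in (6).

For a vector $x$ determined by $B^{(i)}$, Bernstein's inequality for Poisson sums gives
$$|B_ix|\le C\big(\sqrt{t/n}\,|x|+t\|x\|_\infty/\sqrt d\big)$$
with probability at least $1-2e^{-t}$. Apply this to $x=Mv$ and to $x=(Mv)\circ(M'v')$. Here $v,v'$ range over $1/4$-nets of the unit spheres of the row spaces, each of size at most $9^{r+1}$. A union bound with $t=C(r+\log^2n)$ gives (8) and (9). ∎

We will often use Schur's inequality
$$\|B\circ(MM'^\top)\|\le\|B\|\,\|M\|_{2,\infty}\|M'\|_{2,\infty},\tag{10}$$
which holds for any matrix $B$. It follows from $x^\top(B\circ MM'^\top)x'=\langle\operatorname{Diag}(x)M,B\operatorname{Diag}(x')M'\rangle$. Also, $\mathcal H_r$ is a best rank-$r$ approximation, so in both the spectral and Frobenius norms,
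$$\|\mathcal H_r(W)-Y\|\le2\|W-Y\|\qquad\text{if }\operatorname{rank}Y\le r.\tag{11}$$

**Lemma A.2 (Stability of thresholding).** *Let $W,W'$ be symmetric with norm at most $C$. Suppose that, for some $\lambda\ge0$, each has $r$ eigenvalues at least $\lambda+10^{-3}$ and all others in $[-\lambda,\lambda]$. Let $P,P'$ be their leading rank-$r$ spectral projectors. Then, in both norms,*
$$\|P-P'\|+\|\mathcal H_r(W)-\mathcal H_r(W')\|\le C\|(W-W')P'\|.$$

*Proof.* The first term is bounded by the $\sin\Theta$ theorem [15]. For the second, write $WP-W'P'=W(P-P')+(W-W')P'$. ∎

**Leave-one-out sequences.** Let $\ell=\lceil2\log_2n\rceil$. For every sequence $\tilde\beta_0,\dots,\tilde\beta_{\ell-1}$ of multiples of $1/n$ in $[0,2]$, define
$$X_0^{(i)}=\mathcal H_r(X+\mathcal N^{(i)}X),\qquad X_{l+1}^{(i)}=\mathcal H_r\big(X_l^{(i)}+\tilde\beta_l\mathcal G^{(i)}(X_l^{(i)})\big).$$
Ties are broken by a fixed rule, and the formula for $\mathcal P_Y$ is used even if the rank drops. Let $\mathcal F_i$ consist of $X$ and all these matrices. Let $\mathcal E_i$ consist of:

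- the members of $\mathcal F_i$;
- the matrix $\bar U=[U,\mathbf 1/\sqrt n]$;
- the matrices $\operatorname{Diag}(f)Y$, where $Y\in\mathcal F_i$ and $f$ is row $i$ of $\mathcal DX$ or of $\mathcal D(X-Y)$.

There are $(2n+1)^\ell$ step size sequences, so Lemma A.1 applies. Appendix D adds a bounded number of matrices to both lists. From now on we work on the event of Lemma A.1.

Call $Y\in\mathbb S$ *admissible* if it has rank $r$ and $\|Y-X\|\le1/4$. Its nonzero eigenvalues then lie in $[3/4,\kappa+1/4]$. Call an admissible $Y$ *$K$-regular* if
$$\|Y\|_{2,\infty}\le K\rho\qquad\text{and}\qquad\min_{Y_*\in\mathcal F_i}\|Y-Y_*\|_F\le K\rho\quad\text{for every }i.$$
The matrix $X$ is $\kappa\theta$-regular. An admissible matrix within Frobenius distance $K'\rho$ of a $K$-regular matrix is $(K+K')$-regular.

## Appendix B. Restricted Isometry and Local Convergence

Define
$$\Psi(Y)=Y+\mathcal G(Y)-X=-P_Y^\perp XP_Y^\perp+\mathcal P_Y\mathcal N(X-Y).$$
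Then $\Psi(X)=0$, and
$$Y+\beta\mathcal G(Y)=X+(1-\beta)(Y-X)+\beta\Psi(Y).\tag{12}$$

**Lemma B.1 (Estimates at regular matrices).** *Let $K,K'\in[\kappa\theta,1/\rho]$. Let $Y,\tilde Y$ be $K$-regular, and let $Y'$ be $K'$-regular.*

*(a) We have $\|\mathcal NY\|+\|\mathcal N^{(i)}Y\|\le CK^2$ and $|e_i^\top\mathcal N^{(i)}Y|\le CK^2\omega$.*

*(b) If $H\in\mathbb T_Y$ or $H=Y-\tilde Y$, then*
$$\|\mathcal P_{Y'}\mathcal NH\|_F\le2\|(\mathcal NH)P_{Y'}\|_F\le CKK'\|H\|_F.$$

*(c) If $\|Y-X\|\le\eta$ and $\|\tilde Y-X\|\le\eta$, then*
$$\|\Psi(Y)\|\le C(\eta^2+K^2),\qquad\|\Psi(Y)-\Psi(\tilde Y)\|_F\le C(\eta+K^2)\|Y-\tilde Y\|_F.$$

*Proof.* (a) Write $Y=VV^\top$ with $\|V\|_{2,\infty}\le CK\rho$. By (6) and (10), the bracket in (1) has norm at most $CK^2\rho^2$, for $B$ and for $B^{(i)}$. For $B^{(i)}$ its $i$-th row vanishes. Only the part $-\mathbf 1^\top/n$ of $e_i^\top J$ then contributes, and this part has norm $n^{-1/2}\le\omega$.

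(b) Let $Q,Q'$ be orthonormal bases of the ranges of $Y,Y'$. Their rows $Q_i,Q_i'$ have norm at most $CK\rho$ and $CK'\rho$. We claim that
$$|B_iQ'|\le CK'\rho,\qquad\|Q^\top\operatorname{Diag}(B_i)Q'\|\le CKK'\rho^2.\tag{13}$$
By admissibility, it suffices to prove this with $Y,Y'$ in place of $Q,Q'$. For the nearby matrices $Y_*,Y_*'\in\mathcal F_i$, the bounds follow from (8) and (9), since $\omega\le\min(K,K')\rho$. Replacing $Y_*,Y_*'$ by $Y,Y'$ costs at most $CK'\rho$ and $CKK'\rho^2$ respectively, because $|B_i|\le C$ and $\|\operatorname{Diag}(B_i)M\|_F\le C\|M\|_{2,\infty}$. This proves (13).

Write $H\in\mathbb T_Y$ as $QZ^\top+ZQ^\top$ with $\|Z\|_F\le\|H\|_F$. Then $\|\operatorname{Diag}(H)\|_F\le CK\rho\|Z\|_F$. Since $JQ'=Q'$, formula (1) leaves four terms to estimate.

- Row $i$ of $(B\circ ZQ^\top)Q'$ is $Z_iQ^\top\operatorname{Diag}(B_i)Q'$, which is controlled by (13).
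- Row $i$ of $(B\circ QZ^\top)Q'$ is $Q_i\sum_jB_{ij}Z_j^\top Q_j'$. The Frobenius norm of this term is therefore at most $\|Q\|_{2,\infty}\|B\|\,\|Q'\|_{2,\infty}\|Z\|_F$.
- We have $\|\operatorname{Diag}(H)BQ'\|_F\le\|\operatorname{Diag}(H)\|_F\|BQ'\|_{2,\infty}$.
- We have $\|B\operatorname{Diag}(H)Q'\|_F\le\|B\|\,\|\operatorname{Diag}(H)\|_F\|Q'\|_{2,\infty}$.

Each term is at most $CKK'\rho^2\|Z\|_F$, as required.

If $H=Y-\tilde Y$, then $H=P_YH+P_Y^\perp HP_{\tilde Y}$. Symmetrizing writes $H$ as a sum of elements of $\mathbb T_Y$ and $\mathbb T_{\tilde Y}$, each of norm at most $\|H\|_F$. The previous case applies to both.

(c) We have $\|XP_Y^\perp\|=\|(X-Y)P_Y^\perp\|\le\eta$ and $X\preceq X^2$. Hence $\|P_Y^\perp XP_Y^\perp\|\le\eta^2$, and (a) gives the first bound.

Lemma A.2 gives $\|P_Y-P_{\tilde Y}\|_F\le C\|Y-\tilde Y\|_F$. The first term of $\Psi$ therefore changes by at most $C\eta\|Y-\tilde Y\|_F$. The second changes by at most
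$$\|\mathcal P_Y\mathcal N(Y-\tilde Y)\|_F+2\|P_Y-P_{\tilde Y}\|_F\|\mathcal N(X-\tilde Y)\|,$$
which is bounded using (a) and (b). ∎

**Lemma B.2 (One step).** *There is $c_0>0$ with the following property. Let $\kappa\theta\le K\le c_0$, and let $X_l\ne X$ be $K$-regular with $\|X_l-X\|\le K$. Then*
$$|\beta_l-1|\le CK^2,\quad\|W_l-X\|\le CK^2,\quad\|X_{l+1}-X\|\le K,\quad\|X_{l+1}-X\|_F\le\tfrac12\|X_l-X\|_F.$$

*Proof.* Lemma B.1(c) with $\tilde Y=X$ gives $\|\Psi(X_l)\|\le CK^2$ and $\|\Psi(X_l)\|_F\le CK\|X_l-X\|_F$. In particular, $\mathcal G(X_l)\ne0$. Lemma B.1(b) gives $|q(X_l)-1|\le CK^2$. Now apply (12) and (11). ∎

*Proof of Theorem 5.2(a).* Choose the constant in (5) so that $\kappa\theta\le c_0/2$. Every rank-$r$ matrix of $\mathbb S$ within Frobenius distance $c_0\rho/2$ of $X$ is then $c_0$-regular. Apply Lemma B.2 repeatedly. ∎

## Appendix C. Initialization Results

As long as the actual step sizes lie in $[0,2]$, let $\tilde\beta_l$ be $\beta_l$ rounded to a multiple of $1/n$, and use the corresponding sequences $X_l^{(i)}$. This choice depends on the sample, which is allowed because Lemma A.1 covers all choices. Set
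$$\Gamma_l=\max_i\frac{\|X_l-X_l^{(i)}\|_F+|e_i^\top X_l^{(i)}|}{w_i}.$$
Then $|e_i^\top X_l|\le\Gamma_lw_i$. Both $X_l$ and $X_l^{(i)}$ are $2\Gamma_l\theta$-regular whenever they are admissible.

Let $\tilde Y\in\mathcal F_i$ be admissible, let $\Delta\in\{X,X-\tilde Y\}$, and let $f$ be row $i$ of $\rho^{-2}\mathcal D\Delta$. With the row vector $v=B_i\operatorname{Diag}(f)$, we have
$$(\mathcal N-\mathcal N^{(i)})\Delta=-\tfrac12J(e_iv+v^\top e_i^\top)J.$$
Multiplying by $\tilde Y$ and applying (8) to $\operatorname{Diag}(f)\tilde Y$ gives
$$\big\|\big((\mathcal N-\mathcal N^{(i)})\Delta\big)P_{\tilde Y}\big\|_F\le C\|f\|_\infty\big(\omega+\varepsilon^2\|\tilde Y\|_{2,\infty}+|e_i^\top\tilde Y|\big).\tag{14}$$

The next two lemmas do not require $\theta$ to be small, so they also serve for the lower bound.

**Lemma C.1 (The initial iterate).** *Let $\theta\le2$ and $\varepsilon,\eta\le c$. Suppose that $M=\mathcal NX$ and every $M=\mathcal N^{(i)}X$ satisfy $\|M\|\le0.99$ and $\|MU\|\le\eta$. Then $\|X_0-X\|\le C\eta$ and $\Gamma_0\le C$. Moreover, the eigenvalues discarded in (3) lie in $[-0.992,0.992]$.*

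*Proof.* The matrix $X+M$ is within $2\eta$ of $W'=X+P_X^\perp MP_X^\perp$, and $\mathcal H_r(W')=X$. Hence $X+M$ has $r$ eigenvalues at least $0.998$ and the others in $[-0.992,0.992]$. Lemma A.2 gives $\|\mathcal H_r(X+M)-X\|\le C\eta$, so $X_0$ and all $X_0^{(i)}$ are admissible.

Thresholding multiplies a matrix on the right by a projector, so it does not increase row norms. Lemma B.1(a) therefore gives $|e_i^\top X_0^{(i)}|\le Cw_i$.

Put $t_i=\|X_0-X_0^{(i)}\|_F$ and $t=\max_it_i$. Then $\|X_0^{(i)}\|_{2,\infty}\le2t+C\rho$. Lemma A.2 and (14) give $t_i\le Cw_i+C\varepsilon^2t$. Taking the maximum yields $t\le C\rho$, and then $t_i\le Cw_i$. ∎

**Lemma C.2 (Propagation).** *Let $l<\ell$ and $K\ge(2\Gamma_l+\kappa)\theta$. Suppose $\beta_l\in[0,2]$, $\|X_l-X\|\le\eta\le1/8$, and $\|W_l-X\|\le1/8$. If $n$ is large in terms of an upper bound for $K$, then*
$$\Gamma_{l+1}\le C\big(|1-\beta_l|+\eta+K^2+n^{-1/2}\big)\Gamma_l+C(1+K)^3.$$

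*Proof.* Let $\Xi$ denote the right side, allowing $C$ to change. Put $\tilde Y=X_l^{(i)}$ and $\tilde W=\tilde Y+\tilde\beta_l\mathcal G^{(i)}(\tilde Y)$. Then $\|\tilde Y-X\|\le\eta+K\rho\le1/4$, so $X_l$ and $\tilde Y$ are $K$-regular. Note that $K\rho\le K^2+n^{-1/2}$. By (12),
$$\begin{aligned}W_l-\tilde W={}&(1-\beta_l)(X_l-\tilde Y)+\beta_l\big(\Psi(X_l)-\Psi(\tilde Y)\big)\\&+\beta_l\big(\mathcal G(\tilde Y)-\mathcal G^{(i)}(\tilde Y)\big)+(\beta_l-\tilde\beta_l)\mathcal G^{(i)}(\tilde Y).\end{aligned}$$
The first line has Frobenius norm at most $\Xi w_i$ by Lemma B.1(c). The third term is at most $CK^2(1+K+\Gamma_l)w_i$ by (14), since $\|f\|_\infty\le CK^2$. The last is at most $C(1+K^2)\sqrt r/n\le C(1+K^2)w_i$.

Thus $\|W_l-\tilde W\|_F\le\Xi w_i$. Since $w_i\le K\rho$ and $\Gamma_lw_i\le K\rho$, this is at most $1/8$ for large $n$. Lemma A.2 with $\lambda=1/4$ now gives $\|X_{l+1}-X_{l+1}^{(i)}\|_F\le\Xi w_i$.

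For the row bound, put $P=P_{\tilde Y}$ and $M=X+\mathcal N^{(i)}(X-\tilde Y)$. Then
$$\tilde W=(1-\tilde\beta_l)\tilde Y+\tilde\beta_l(MP+PMP^\perp).$$
Lemma B.1(a) gives $|e_i^\top M|\le C(1+K^2)w_i$ and $\|MP^\perp\|\le\eta+K\rho+CK^2$. Also, $|e_i^\top P|\le C\Gamma_lw_i$. Hence $|e_i^\top X_{l+1}^{(i)}|\le|e_i^\top\tilde W|\le\Xi w_i$. ∎

*Proof of Theorem 5.3.* Let $C_1$ dominate the constants in the last two lemmas. Put $\Gamma_*=16C_1$ and $K=(2\Gamma_*+\kappa)\theta$. By (5), we may take $K$ as small as we wish.

Lemma B.1(a) lets us apply Lemma C.1 with $\eta=C\theta^2$. Thus $\Gamma_0\le\Gamma_*$ and $\|X_0-X\|\le K$. Suppose these two bounds hold at step $l<\ell$, with $X_l\ne X$. Lemma B.2 halves the Frobenius error and preserves the spectral bound. Lemma C.2 gives $\Gamma_{l+1}\le\Gamma_*/2+8C_1=\Gamma_*$.

After $\ell$ steps the error is at most $\sqrt{2r}/n^2\le c\rho$. Theorem 5.2(a) covers all later steps. ∎

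## Appendix D. Proof of the Lower Bound (Theorem 5.4)

### D.1 The Configuration

Let $s=49/50$, and let $\tau_0$ be a small constant depending on $\delta$. Choose an even integer $k_0$ such that
$$\tau^2:=2s\rho^2k_0\in[\tau_0^2/2,\tau_0^2].$$
By enlarging the constant in the theorem, we may assume that $\varepsilon$, $\rho$ and $1/\log n$ are at most $\tau^2$. In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $\tau$.

On each of the $r$ coordinate axes, place the following points, half on each side of the origin:

- $k_0$ *far points*, of squared norm $2s\rho^2$;
- $2\lfloor n/4r\rfloor$ points of squared norm $(1-\tau^2)/(2\lfloor n/4r\rfloor)\le4r/n$.

Put the remaining points at the origin. The set $S$ of far points has size $k=rk_0\le\tau^2r/\rho^2\le\tau^2\varepsilon^2n$, so there are enough points.

The resulting matrix $U$ is centered and has orthonormal columns. Let $X=UU^\top$, so that $\kappa=1$. The bound $m\le\nu^2r^2n/8$ gives
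$$\max_i|u_i|^2=1.96\sqrt d/n\le\nu r/n.$$
Also, $\theta\le2$, and $w_i\le3\omega$ for $i\notin S$.

Let $\Pi$ be the coordinate projector onto $S$. Define
$$E_1=\Pi U,\qquad E_2=JBE_1,\qquad N=J(\Pi B+B\Pi)J.$$
For $z=(\xi,y)$, define
$$V_z=U+(\xi-1)E_1+yE_2,\qquad Y_z=V_zV_z^\top,$$
$$H(a,b)=U(aE_1+bE_2)^\top+(aE_1+bE_2)U^\top.$$
We use $Y_z$ only at the ten points $z_l$ and $z_l+g(z_l)$, $l\le4$. Add to $\mathcal F_i$ the versions of these ten matrices built from $B^{(i)}$. Add $E_1$, $B^{(i)}E_1$ and $(I-\Pi)\bar U$ to $\mathcal E_i$.

Write $M\approx M'$ if $\|M-M'\|_F=O(\tau^2\sqrt r)$. A matrix of rank $O(r)$ and spectral norm $O(\tau^2)$ is thus $\approx0$. We will show that $X_l\approx Y_{z_l}$ for $l\le4$.

### D.2 The Sampling Error Swaps $E_1$ and $E_2$

We first claim that
$$\|B_{SS}\|=O(\varepsilon),\qquad\|N\|\le1+O(\tau),\qquad\|\Pi B\bar U\|=O(\varepsilon).\tag{15}$$
The first two bounds follow from (7), since $\|N\|\le\|B_{SS^c}\|+2\|B_{SS}\|$.

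For the third, the rows $x_i=B_i(I-\Pi)\bar U$, $i\in S$, are independent and satisfy $\mathbb Ex_i^\top x_i\preceq I/n$. By (8), $|x_i|\le C\omega$. The matrix Chernoff inequality [16] says that independent positive semidefinite matrices $Z_i$, of size at most $n$ and norm at most $R$, satisfy
$$\Big\|\sum Z_i\Big\|\le C\Big(\Big\|\sum\mathbb EZ_i\Big\|+R\log n\Big)$$
with probability at least $1-n^{-9}$. Apply it to $Z_i=x_i^\top x_i1_{\{|x_i|\le C\omega\}}$. This gives $\|\Pi B(I-\Pi)\bar U\|^2\le C(k/n+\omega^2\log n)=O(\varepsilon^2)$, and (15) follows. No further random events are needed.

By (15), $E_2-BE_1=-\frac1n\mathbf 1\mathbf 1^\top BE_1$ has norm $O(\varepsilon)$ and rows of norm $O(n^{-1/2})$. By (8), $|B_iU|+|B_iE_1|=O(\omega)$. Consequently,
$$\|E_2\|_{2,\infty}=O(\omega),\qquad\|(B-B^{(i)})M\|_F=O(\rho)\quad\text{for }M\in\{U,E_1\}.\tag{16}$$
For $i\in S$, (6) and (8) then give
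$$B_iBE_1=|B_i|^2u_i+B_iB^{(i)}E_1=u_i+O(\omega).$$
Since $\sqrt k\,\omega\le\tau\varepsilon\sqrt r$, we obtain $\Pi BE_2\approx E_1$. By (15), each of $\Pi BU$, $\Pi BE_1$ and $\Pi E_2$ is $\approx0$. Therefore
$$NU\approx NE_1\approx E_2,\qquad NE_2\approx E_1,\qquad NV_z\approx yE_1+\xi E_2.\tag{17}$$

We have $E_1^\top E_1=U^\top E_1=\tau^2I$ and $\|E_2\|_F^2=\langle E_1,\Pi BE_2\rangle$. Together with (15), these give, for $j,j'\in\{1,2\}$,
$$\|E_j\|=O(\tau),\qquad\|U^\top E_j\|=O(\tau^2),\qquad\langle E_j,E_{j'}\rangle=\tau^2r\big(1_{j=j'}+O(\tau)\big).\tag{18}$$
It follows that $\|V_z^\top V_z-I\|=O(\tau^2)$, $\|Y_z-X\|=O(\tau)$, and
$$Y_z\approx X+H(\xi-1,y),\qquad\|H(a,b)\|_F^2=2\tau^2r\big(a^2+b^2+O(\tau)\big)\tag{19}$$
for bounded $a,b$. By (16), each $Y_z$ is $O(1)$-regular.

Next, let $M,M'$ have rows of norm $O(\rho)$ on $S$ and $O(\omega)$ off $S$. Put $\Delta=MM'^\top+M'M^\top$. Apply (10) to the four blocks of $B\circ\Delta$, using (15) on the block $S\times S$. This gives $\|B\circ\Delta\|=O(\varepsilon\rho^2)$. The diagonal of $\Delta$ off $S$ is $O(\omega^2)$. Hence, in spectral norm,
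$$\mathcal N\Delta=-\frac1{2\rho^2}J\big(\operatorname{Diag}(\Delta)\Pi B+B\Pi\operatorname{Diag}(\Delta)\big)J+O(\varepsilon).\tag{20}$$
The same holds with $\mathcal N^{(i)}$ and $B^{(i)}$.

Let $Z=aE_1+bE_2$. For $i\in S$, row $i$ of $V_z$ is $\xi u_i+O(\omega)$, and row $i$ of $Z$ is $au_i+O(\omega)$. Thus, up to spectral errors $O(\varepsilon)$,
$$\mathcal NX=-sN,\qquad\mathcal NY_z=-s\xi^2N,\qquad\mathcal N(V_zZ^\top+ZV_z^\top)=-2s\xi aN.\tag{21}$$

### D.3 The Iterates Follow the Planar Orbit

We prove by induction on $l\le4$ that
$$\Gamma_l=O(1),\qquad\|X_l-X\|=O(\tau),\qquad X_l\approx Y_{z_l}.\tag{22}$$

**Initialization.** By (15) and (21), $\|\mathcal NX\|\le s+O(\tau)\le0.99$ and $\|(\mathcal NX)U\|=O(\tau)$. The same bounds hold for $\mathcal N^{(i)}X$, by (16) and because zeroing a row and column does not increase the norm of a block. Lemma C.1 gives the first two parts of (22).

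Let $W=X+\mathcal NX$ and $V=V_{z_0}$. By (17), (18), (21) and the definition of $z_0$,
$$WV\approx U-s(y_0E_1+\xi_0E_2)=V.$$
The discarded eigenvalues of $W$ are at most $0.992$, so $P_{X_0}^\perp V\approx0$. Since the ranges of $X_0$ and $V$ both have dimension $r$, this gives $P_{X_0}\approx P_{Y_{z_0}}\approx VV^\top$. Therefore $X_0=WP_{X_0}\approx WVV^\top\approx Y_{z_0}$.

**The direction.** Assume (22) at step $l$. Write $z=z_l=(\xi,y)$, $V=V_z$ and $(a,b)=g(z)$. Using $P_{Y_z}\approx VV^\top$, (17) and (18), we find
$$\mathcal P_{Y_z}N\approx NVV^\top+VV^\top N-V(V^\top NV)V^\top\approx H(y,\xi).$$
Also, $P_{Y_z}^\perp XP_{Y_z}^\perp\approx0$, because its spectral norm is $O(\tau^2)$. Thus (19) and (21) give
$$\mathcal G(Y_z)\approx-H(\xi-1,y)+s(\xi^2-1)H(y,\xi)=H(a,b).$$
Both $X_l$ and $Y_z$ are $O(1)$-regular. Lemma B.1(c) therefore gives
$$G:=\mathcal G(X_l)\approx H(a,b).\tag{23}$$

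**The step size.** Let $Z=aE_1+bE_2$ and $\hat H=VZ^\top+ZV^\top$. Then $\hat H\in\mathbb T_{Y_z}$ and $\hat H\approx G$. The nuclear norm of $\hat H$ is $O(\tau r)$. By (21), (17) and (18),
$$\langle\hat H,\mathcal N\hat H\rangle=-4s\xi a\langle Z,NV\rangle+O(\tau^3r)=-4s\xi a(ay+b\xi)\tau^2r+O(\tau^3r).\tag{24}$$

To transfer this to $G$, put $P=P_{X_l}$ and $M=P^\perp V$. Since $P^\perp Y_z=P^\perp(Y_z-X_l)\approx0$, we have $M\approx0$. Moreover,
$$G-\hat H=\mathcal P_{X_l}(G-\hat H)-M(P^\perp Z)^\top-(P^\perp Z)M^\top,\qquad P^\perp Z=V_{z+g(z)}-V_z-PZ.$$
So $G-\hat H$ is a sum of three matrices, each $\approx0$, that are tangent at the regular matrices $X_l$, $Y_z$ and $Y_{z+g(z)}$. Both $G$ and $\hat H$ have Frobenius norm $O(\tau\sqrt r)$. Lemma B.1(b) now gives
$$\langle G,\mathcal NG\rangle=\langle\hat H,\mathcal N\hat H\rangle+O(\tau^3r).$$
Combining this with (19), (23) and (24), we get
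$$q(X_l)=\bar q(z_l)+O(\tau).\tag{25}$$

**The update.** Let $l\le3$. By Lemma 4.1 and (25), $\beta_l=1/\bar q(z_l)+O(\tau)\in(0,1)$. Then (19) and (23) give $W_l\approx Y_{z_{l+1}}$, and (11) gives $X_{l+1}\approx Y_{z_{l+1}}$.

For the spectral bound, $\Gamma_l=O(1)$ implies that $X_l$ has a factor with rows of norm $O(w_i)$. So (20) applies to $X_l$ as well as to $X$, and
$$\|\mathcal N(X-X_l)U\|=O\big(\|\Pi BU\|+\|\Pi U\|+\varepsilon\big)=O(\tau).$$
Since $\|P_{X_l}-P_X\|=O(\tau)$ and $\|\mathcal N(X-X_l)\|=O(1)$, it follows that $\|G\|=O(\tau)$. Hence $\|W_l-X\|$ and $\|X_{l+1}-X\|$ are $O(\tau)$. Lemma C.2 gives $\Gamma_{l+1}=O(1)$. This completes the induction.

**Termination.** Only four steps were taken, so all implied constants are absolute. Fix $\tau_0$ small enough in terms of them and of $\delta$. Then $\|X_0-X\|\le\delta$. By (25) and Lemma 4.1, $q(X_4)<0$, so $\beta_4=0$. Finally, (19), (22) and $|z_4-(1,0)|>1$ give
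$$\|X_4-X\|_F\ge\tau\sqrt r=\tau\|X\|_F.\qquad∎$$

**Remark 3.** At $z=(1,0)$, the same computation gives $\mathcal P_X\mathcal NH(1,0)\approx-2sH(0,1)$. Hence $\|\mathcal P_X\mathcal N\mathcal P_X\|\ge1.9$ in this example. The factor $\nu^2r^2$ in the RIP of [1, Theorem 5.4] is therefore also necessary in the range of Theorem 5.4.

## Appendix E. Proof of Theorem 5.2(b) and (c)

Here $\theta\to0$, and all $o(1)$ terms are uniform in the index $i$.

### E.1 Displacing One Point

Fix $i$. The vectors $e_i$ and $Be_i$ are orthogonal. By (6) and (8), they have norm $1+o(1)$, and their projections onto the range of $\bar U$ are $o(1)$. Choose orthonormal vectors $e,f$, orthogonal to that range, with $|e-e_i|+|f-Be_i|=o(1)$. By (6), $\|f\|_\infty=o(1)$. Put $N'=ef^\top+fe^\top$.

For $\zeta\in\mathbb R^{n\times r}$ with $\bar U^\top\zeta=0$, and for symmetric $\Theta\in\mathbb R^{r\times r}$, let
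$$V=U+\rho\zeta,\qquad Y=V(\Lambda+\rho\Theta)V^\top,\qquad\chi(\zeta)=e^\top\zeta\Lambda\zeta^\top e.$$
Let $\zeta_\xi$ have last column $\xi(e+f)$ and all other columns zero. We consider $0\le\xi\le4$ and
$$\|\zeta-\zeta_\xi\|_F^2+\|\Theta\|_F^2\le\eta^2\le1.$$
Then $Y$ is an $O(1)$-regular Gram matrix, and
$$\|Y-X\|_F=\big(2\xi+O(\eta)+o(1)\big)\rho.\tag{26}$$

The rows of $V$ other than row $i$ have norm at most $(\eta+o(1))\rho$. By (10), the part of $\rho^{-2}B\circ Y$ outside row and column $i$ has norm $O(\eta^2)+o(1)$. So does the corresponding part of $\rho^{-2}\operatorname{Diag}(Y)$. Row $i$ of $\rho^{-2}B\circ Y$ has norm at most
$$C\rho^{-1}\|\operatorname{Diag}(B_i)V\|_F\le C\big(\theta+\|B\|_\infty\|\zeta\|_F\big)=o(1).$$
Finally, $Y_{ii}/\rho^2=\chi(\zeta)+o(1)$ and $\|\mathcal NX\|=o(1)$. Formula (1) therefore gives, in spectral norm,
$$\mathcal N(X-Y)=\tfrac12\chi(\zeta)N'+O(\eta^2)+o(1).\tag{27}$$
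Lemma B.1(b), with $Y'=X$ and $K'=\kappa\theta$, also gives
$$\|\mathcal N(X-Y)U\|_F=o(\rho).\tag{28}$$

Let $R=(\mathcal I+\mathcal N)(X-Y)$. Direct expansion gives $(X-Y)V=-\rho(\zeta\Lambda+U\Theta)+O(\rho^2)$. Hence, in Frobenius norm,
$$\rho^{-1}RV=\Phi_0(\zeta)-U\Theta+O(\eta^2)+o(1),\qquad\Phi_0(\zeta)=-\zeta\Lambda+\tfrac12\chi(\zeta)N'\zeta.\tag{29}$$

### E.2 Proof of (b)

Take $\zeta=\zeta_2$ and $\Theta=0$, and put $Z=\rho\zeta_2$. Since $\Phi_0(\zeta_2)=\zeta_2$, (29) gives $RV=Z+o(\rho)$. Thus $\mathcal G(Y)=\hat H+o(\rho)$, where $\hat H=VZ^\top+ZV^\top\in\mathbb T_Y$.

We have $\hat H=\frac12(Y'-X)$, where $Y'$ is the matrix built from $\zeta_4$ and $\Theta=0$. Applying (27) and (28) to $Y'$ gives $(\mathcal N\hat H)V=-4Z+o(\rho)$. Therefore
$$\langle\hat H,\mathcal N\hat H\rangle=-8\|Z\|_F^2+o(\rho^2),\qquad\|\hat H\|_F^2=2\|Z\|_F^2+o(\rho^2).$$
By Lemma B.1(b), replacing $\hat H$ by $\mathcal G(Y)$ changes these quantities by $o(\rho^2)$. Hence $q(Y)=-3+o(1)$. By continuity, $q<0$ on a neighborhood of $Y$, and the algorithm stops there. Equation (26) gives the distance. ∎

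### E.3 Proof of (c)

Define the continuous map
$$\Phi(\zeta,\Theta)=\rho^{-1}\big(P_X^\perp RV,\ V^\top RV\big),$$
which takes values in the same linear space as $(\zeta,\Theta)$. Since $V^\top U=I$, a zero of $\Phi$ satisfies $RV=0$, and hence $\mathcal G(Y)=0$. By (29),
$$\Phi(\zeta,\Theta)=(\Phi_0(\zeta),-\Theta)+O(\eta^2)+o(1).$$

The main term vanishes at $v_*=(\zeta_{\sqrt2},0)$ and has bounded second derivatives nearby. Let $D$ be its derivative at $v_*$. It acts as $-1$ on $\Theta$. On the part of column $j$ of $\zeta$ orthogonal to $e$ and $f$, it acts as $-\sigma_j$. On the $(e,f)$-coordinates of column $j$, it acts as
$$\begin{pmatrix}-\sigma_j&1\\1&-\sigma_j\end{pmatrix}\quad(j<r),\qquad\begin{pmatrix}1&1\\3&-1\end{pmatrix}\quad(j=r).$$
The eigenvalue gap gives $\|D^{-1}\|\le C_\gamma$.

The map $v\mapsto v-D^{-1}\Phi(v)$ therefore sends the closed ball of radius $\eta$ about $v_*$ into the concentric ball of radius $C_\gamma(\eta^2+o(1))$. Let $\eta\to0$ slowly enough that the latter radius is at most $\eta$. Brouwer's theorem gives a zero of $\Phi$ in the ball. By (26), the corresponding $Y$ lies at distance $(2\sqrt2+o(1))\rho$ from $X$.

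This matrix has $Y_{ii}=(2+o(1))\rho^2$, while its other diagonal entries are $o(\rho^2)$. The $n$ choices of $i$ thus give $n$ distinct zeros. ∎
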